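# Linear-Convex Control with Disturbances: Output Feedback and Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the smallest gain that nonlinear output feedback can achieve for a linear system when performance and disturbances are measured by even convex costs. Replacing the sublevel sets of the costs by ellipsoids produces one classical $H_\infty$ problem for each level. If all costs are uniformly superlinear and the performance costs are doubling, the optimal gain equals the supremum of these $H_\infty$ values, up to a factor that is polynomial in the dimensions and otherwise depends only on the growth exponents. If all costs have both growth properties, the problem and its dual, with transposed matrices and conjugate costs, have comparable optimal gains. The same test decides whether a finite gain is possible with bounded controls, provided that no mode is exponentially unstable, the output cost is radial, and corresponding growth bounds hold. Under a hard output constraint, both the test and the duality can fail.

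## 1 Introduction

The Linear-Convex Regulator of Rockafellar and Goebel, Ref. [14], has linear dynamics and general convex costs. Its theory provides an optimal state feedback and a dual problem with a conjugate value function. One stated reason for seeking feedback is the need to cope with disturbances, but the model contains none, and the state is measured exactly. For quadratic costs, $H_\infty$ theory fills this gap. Two Riccati equations decide what output feedback can achieve, and transposition exchanges control with estimation.

This paper asks how much of that picture survives for convex costs. There are two obstacles. The worst-case problem is not concave in the disturbance, so conjugacy does not apply to it directly. Also, a finite gain may require a nonlinear controller, which has no transpose.

We attach an ordinary $H_\infty$ problem, with optimal value $\gamma_\lambda$, to each cost level $\lambda>0$. Suppose that the costs are even, that all of them grow along rays at least like a power $a>1$, and that the performance costs grow at most like a power $b$. Under the usual stabilizability and detectability assumptions, Theorem 3.3 shows that the optimal gain $\gamma_*$ over all causal controllers satisfies

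$$c^{-1}\sup_{\lambda>0}\gamma_\lambda\ \le\ \gamma_*\ \le\ c\,b\Big(\frac{a}{a-1}\Big)^2\sup_{\lambda>0}\gamma_\lambda .$$

Here $c$ is polynomial in the dimensions and independent of the matrices and the costs. A global nonlinear output feedback problem is thus reduced to a one-parameter family of Riccati tests. The controller is an explicit sum of saturated linear filters. When all costs obey both growth bounds, a duality between control and estimation follows (Theorem 3.4).

Section 4 treats constraints, which violate the upper growth bound. We do not determine sharp constants, and we leave open the case $a=1$ and the case of costs that are not even.

## 2 The regulator with disturbances

For quadratic costs, the problem below was solved in state-space form in Ref. [4]. For nonlinear problems, Ref. [7] gives local sufficient conditions and Ref. [1] gives necessary ones, in terms of Hamilton-Jacobi equations or inequalities. The exact solution of Ref. [8] uses dynamic programming on an infinite-dimensional space of information states.

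The closest work we know of is Ref. [6]. It treats linear systems with strictly convex costs, in discrete time and with full information, and characterizes the achievable gains exactly through a functional equation for a convex function. Our characterization holds only up to a factor, but it covers noisy output feedback and involves only matrix equations.

### 2.1 The problem

Consider the system

$$\dot x=Ax+B_1d+B_2u,\quad x(0)=0,\qquad y=C_1x,\qquad \eta=C_2x+e. \tag{1}$$

Here $x(t)\in\mathbb R^n$ is the state, $u$ the control, $y$ the penalized output, and $\eta$ the measurement. With $z=(y,u)$ and $w=(d,e)$, put

$$L(z)=q(y)+r(u),\qquad S(w)=f(d)+g(e).$$

**Standing Assumptions.** *Each of $q,r,f,g$ is convex, lower semicontinuous and even, takes values in $[0,\infty]$, vanishes at $0$, is finite near $0$, and has bounded sublevel sets. The pairs $(A,B_1)$, $(A,B_2)$ are stabilizable, and the pairs $(A,C_1)$, $(A,C_2)$ are detectable.*

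A function with the listed properties is called a *cost*. A *disturbance* is a measurable $w$ on $[0,\infty)$ such that $S(w)$ is locally integrable.

Let $\eta_0$ be the measurement that $w$ produces when $u=0$. It can be computed from $\eta$ and the past of $u$. A *controller* is any causal map $K$ from such signals $\eta_0$ to locally integrable controls. Every well-posed causal feedback from $\eta$ to $u$ defines a controller.

A controller has *gain* $\gamma>0$ if

$$\int_0^T L(z(t)/\gamma)\,dt\le\int_0^T S(w(t))\,dt\qquad\text{for all disturbances } w \text{ and all } T>0. \tag{2}$$

The *optimal gain* $\gamma_*\in[0,\infty]$ is the infimum of such $\gamma$ over all controllers. Replacing $K$ by $K(\gamma\,\cdot)/\gamma$ turns (2) into $\int L(z)\le\int S(\gamma w)$. In that form, constraints encoded in $L$ are met exactly whenever $\gamma w$ has finite cost.

Let $N$ be the sum of the dimensions of $x$, $z$ and $w$. Throughout, $c$ denotes a quantity, varying from line to line, that is bounded by a fixed polynomial in $N$.

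### 2.2 Sublevel sets and growth

For a cost $\varphi$ and $\lambda>0$, let $|\cdot|_{\varphi,\lambda}$ be the norm with unit ball $\{\varphi\le\lambda\}$. By convexity, doubling $\lambda$ changes this norm by a factor of at most $2$, and

$$\lambda|\xi|_{\varphi,\lambda}\le\lambda+\varphi(\xi),\qquad\quad \varphi(\xi)\le\lambda|\xi|_{\varphi,\lambda}\ \text{ if }\ |\xi|_{\varphi,\lambda}\le1 . \tag{3}$$

Fix $1<a\le b<\infty$ and write $a'=a/(a-1)$. We will use two growth conditions, each required for all $\xi$ and all $\theta\in(0,1]$:

$$\varphi(\theta\xi)\le\theta^a\varphi(\xi), \tag{4}$$

$$\varphi(\theta\xi)\ge\theta^b\varphi(\xi). \tag{5}$$

Condition (4) is uniform superlinearity, and it allows infinite values. Condition (5) is a doubling condition. Any cost that is a finite sum of powers of seminorms, with exponents in $[a,b]$, satisfies both. For $\lambda\le\lambda'$, conditions (4) and (5) give, respectively,

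$$|\xi|_{\varphi,\lambda}\le(\lambda'/\lambda)^{1/a}|\xi|_{\varphi,\lambda'},\qquad\quad |\xi|_{\varphi,\lambda'}\le(\lambda/\lambda')^{1/b}|\xi|_{\varphi,\lambda}. \tag{6}$$

**Lemma 2.1 (summation over levels)** *Every finite-valued cost satisfies*

$$\tfrac12\varphi(\xi/2)\le\sum_{j\in\mathbb Z}2^j\big(|\xi|_{\varphi,2^j}-1\big)_+ .$$

*If a cost satisfies (4), and if $\lambda_{j+1}\ge2\lambda_j>0$ for all $j$, then*

$$\sum_j\lambda_j\big(|\xi|_{\varphi,\lambda_j}-1\big)_+\le2a'\varphi(\xi).$$

**Proof.** If $2^j<\varphi(\xi/2)\le2^{j+1}$, the $j$th term of the first sum exceeds $2^j$. In the second sum, only levels $\lambda_j<\varphi(\xi)$ contribute. By (6), each contributes at most $\varphi(\xi)(\lambda_j/\varphi(\xi))^{1/a'}$. Finally, $\sum_{i\ge0}2^{-i/a'}\le2a'$. $\square$

### 2.3 The quadratic problems

Let $\{y\mid y\cdot Q_\lambda y\le1\}$ be the ellipsoid of least volume containing $\{q\le\lambda\}$. Define $R_\lambda$, $F_\lambda$, $G_\lambda$ in the same way from $r$, $f$, $g$. Coordinates for $y,u,d,e$ in which these four matrices are identities will be called *normalized at level* $\lambda$. In such coordinates, John's theorem (Ref. [9]) gives

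$$|z|/\sqrt2\le|z|_{L,\lambda}\le\sqrt N|z|,\qquad\quad |w|/\sqrt2\le|w|_{S,\lambda}\le\sqrt N|w|. \tag{7}$$

In these coordinates, let $\gamma_\lambda$ be the infimum of the closed-loop $H_\infty$ norm from $w$ to $z$, over all internally stabilizing, proper, rational linear controllers. Put

$$\Gamma=\sup_{\lambda>0}\gamma_\lambda .$$

The following is Theorem 3 of Ref. [4].

**Theorem 2.2 (Riccati test)** *One has $\gamma_\lambda<\gamma$ if and only if the equations*

$$A^TX+XA+C_1^TQ_\lambda C_1-X\big(B_2R_\lambda^{-1}B_2^T-\gamma^{-2}B_1F_\lambda^{-1}B_1^T\big)X=0,$$

$$AY+YA^T+B_1F_\lambda^{-1}B_1^T-Y\big(C_2^TG_\lambda C_2-\gamma^{-2}C_1^TQ_\lambda C_1\big)Y=0$$

*have stabilizing solutions $X,Y\ge0$ and the spectral radius of $XY$ is less than $\gamma^2$. In that case, a strictly proper controller of order $n$ achieves a norm less than $\gamma$.*

### 2.4 Rational transfer functions

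A proper rational matrix function $H$ without imaginary poles will be identified with the bounded convolution operator that it defines on signals over $\mathbb R$. Its adjoint is $H^\sim(s)=H(-s)^T$. We call $H$ *stable* if its poles lie in the open left half-plane. Bounds like the first one below are well known, with better constants; see Ref. [3].

**Lemma 2.3 (kernel and derivative bounds)** *Let $H$ be stable and strictly proper, with impulse response $h$. Suppose that its entries have a common denominator of degree $\nu$. Then*

$$\int_0^\infty|h(t)|\,dt\le16\nu^3\|H\|_\infty .$$

*If moreover $|H'(s)|\le\delta/\operatorname{Re}s$ whenever $\operatorname{Re}s>0$, then $\|H\|_\infty\le16\pi^2\nu^4\delta$.*

**Proof.** We may assume that the roots $p_1,\dots,p_\nu$ of the denominator satisfy $\sigma_i=-\operatorname{Re}p_i>0$. Put $\phi_i(s)=(s-p_i)/(s+\bar p_i)$. By the maximum principle, $|H\prod_i\phi_i|\le\|H\|_\infty$ on the left half-plane.

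The set $\{|\phi_i|<1-1/(2\nu)\}$ is a disk of radius at most $2\nu\sigma_i$. It lies in $\{\operatorname{Re}s\le-\beta_i\}$, where $\beta_i=\sigma_i/(4\nu)$. On the boundary of the union of these disks, $|H|\le2\|H\|_\infty$. Integrating $H(s)e^{st}$ over that boundary gives

$$|h(t)|\le16\nu^2\|H\|_\infty\sum_i\beta_ie^{-\beta_it}.$$

This proves the first claim.

It also gives $|H'(\sigma+i\omega)|\le16\nu^2\|H\|_\infty\sum_i\beta_i(\sigma+\beta_i)^{-2}$ for $\sigma>0$. Take the geometric mean of this bound and $\delta/\sigma$, and integrate in $\sigma$:

$$|H(i\omega)|\le4\nu\sqrt{\delta\|H\|_\infty}\ \sum_i\int_0^\infty\frac{\sqrt{\beta_i}\,d\sigma}{\sqrt\sigma\,(\sigma+\beta_i)}=4\pi\nu^2\sqrt{\delta\|H\|_\infty}.$$

The second claim follows by taking the supremum over $\omega$. $\square$

## 3 The optimal gain and duality

For quadratic costs, nonlinear controllers do no better than linear ones; see Ref. [10]. For peak-to-peak gains they can do strictly better; see Ref. [16]. We first show that, at a single level, their advantage is at most a polynomial factor. We then assemble the linear controllers of all levels into one nonlinear controller.

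The second step is modeled on the truncation proof of the Marcinkiewicz interpolation theorem, and on its adaptations to subspaces of analytic functions in Refs. [2, 13]. Here the truncations must be causal and must use only the measurements.

### 3.1 A lower bound for all controllers

Fix $\lambda$ and use coordinates normalized at that level. Let $X,Y$ be the stabilizing solutions of the equations in Theorem 2.2 with $\gamma^{-2}=0$. They exist by the Standing Assumptions. Put

$$A_c=A-B_2B_2^TX,\quad C_c=\begin{bmatrix}C_1\\-B_2^TX\end{bmatrix},\qquad A_o=A-YC_2^TC_2,\quad B_o=\begin{bmatrix}B_1&-YC_2^T\end{bmatrix},$$

$$U(s)=\begin{bmatrix}0\\ I\end{bmatrix}+C_c(s-A_c)^{-1}B_2,\qquad V(s)=\begin{bmatrix}0&I\end{bmatrix}+C_2(s-A_o)^{-1}B_o .$$

The Riccati equations can be written as $A_c^TX+XA_c+C_c^TC_c=0$ and $A_oY+YA_o^T+B_oB_o^T=0$. They yield

$$U^\sim C_c(s-A_c)^{-1}=B_2^T(-s-A_c^T)^{-1}X,\qquad (s-A_o)^{-1}B_oV^\sim=Y(-s-A_o^T)^{-1}C_2^T, \tag{8}$$

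and hence $U^\sim U=I$ and $VV^\sim=I$. By Lemma 2.3, the convolution kernels of $U$ and $V$ have total variation at most $c$.

Given any control $u$, let $\hat x$ solve

$$\dot{\hat x}=A\hat x+B_2u+YC_2^T(\eta-C_2\hat x),\qquad \hat x(0)=0.$$

The error $\varepsilon=x-\hat x$ satisfies $\dot\varepsilon=A_o\varepsilon+B_ow$. With $v=u+B_2^TX\hat x$, substitution into (1) gives

$$z=Zw+Uv,\qquad Z(s)=C_c(s-A_c)^{-1}\begin{bmatrix}B_1&0\end{bmatrix}+U(s)B_2^TX(s-A_o)^{-1}B_o . \tag{9}$$

Thus $Z$ is the closed loop of the LQG controller, which corresponds to $v=0$. The responses of the undisturbed system are exactly the signals $Uv$.

The next lemma pairs a disturbance that is invisible before some time with a test signal on which later controls have no effect.

**Lemma 3.1 (invisible disturbances)** *Suppose that some controller has gain $\gamma$. Let $w,\zeta$ be bounded signals on $\mathbb R$ that decay exponentially at $\pm\infty$. Suppose that, for some $t_0\in[-\infty,\infty]$,*

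$$Vw=0\ \text{ on }(-\infty,t_0),\qquad U^\sim\zeta=0\ \text{ on }(t_0,\infty).$$

*Then*

$$\Big|\int\zeta\cdot Zw\,dt\Big|\le c\gamma\big(\|\zeta\|_1\|w\|_\infty+\|\zeta\|_\infty\|w\|_1\big).$$

**Proof.** Replace $K$ by $\eta_0\mapsto\frac12(K(\eta_0)-K(-\eta_0))$. Since the costs are convex and even, the gain is preserved, and now $K(0)=0$. Scale $w$ so that $\|w\|_\infty=1/(2\sqrt N)$.

We approximate $w$ by signals $w^\theta$ that vanish before time $\theta-1$. If $t_0=-\infty$, let $w^\theta=w1_{[\theta,\infty)}$.

If $t_0>-\infty$, take $\theta<t_0$ and let $\varepsilon=(s-A_o)^{-1}B_ow$. Before $t_0$ we have $e=-C_2\varepsilon$, and therefore $\dot\varepsilon=A\varepsilon+B_1d$. Since $\varepsilon(-\infty)=0$ and $(A,B_1)$ is stabilizable, $\varepsilon(\theta)$ lies in the reachable subspace of $(A,B_1)$. On $[\theta-1,\theta)$, let $d^\theta$ be the minimum-energy input steering $\dot x=Ax+B_1d$ from $0$ to $\varepsilon(\theta)$, and let $e^\theta=-C_2x$. On $[\theta,\infty)$, let $w^\theta=w$.

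In both cases, $w^\theta\to w$ in $L^1\cap L^\infty$ as $\theta\to-\infty$, and $w^\theta$ produces $\eta_0=0$ before $t_0$.

Start the system at time $\theta-1$ and apply $w^\theta$. By causality, $u$, $\hat x$ and $v$ vanish before $t_0$. For very negative $\theta$, relations (2), (3) and (7) give

$$|z|\le\sqrt2\,\gamma\big(1+L(z/\gamma)/\lambda\big),\qquad \int L(z/\gamma)\,dt\le\lambda\sqrt N\|w^\theta\|_1 .$$

In particular, $z\in L^1+L^\infty$. Detectability of $(A,C_1)$ then makes $x$ bounded, so that $v\in L^1+L^\infty$. By Fubini's theorem, $\int\zeta\cdot Uv=\int U^\sim\zeta\cdot v=0$. Hence, by (9),

$$\Big|\int\zeta\cdot Zw^\theta\,dt\Big|=\Big|\int\zeta\cdot z\,dt\Big|\le\sqrt2\,\gamma\big(\|\zeta\|_1+\sqrt N\|\zeta\|_\infty\|w^\theta\|_1\big).$$

Let $\theta\to-\infty$ and undo the scaling. $\square$

The lemma extends to complex signals by taking real and imaginary parts. No growth condition is needed in the next result.

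**Theorem 3.2 (optimal gain – lower bound)** *At every level, $\gamma_\lambda\le\|Z\|_\infty\le c\gamma_*$. In particular, $\Gamma\le c\gamma_*$.*

**Proof.** Suppose that some controller has gain $\gamma$. With $\Theta=U^\sim ZV^\sim$, write

$$Z=(I-UU^\sim)Z+UU^\sim Z(I-V^\sim V)+U\Theta V. \tag{10}$$

We bound the three terms separately. Below, $\alpha$ and $\beta$ are complex unit vectors of suitable sizes.

Let $\chi(t)=e^{i\omega t}1_{[0,\tau]}(t)$. Apply Lemma 3.1 with $t_0=-\infty$, $w=\chi\alpha$ and $\zeta=(I-UU^\sim)(\bar\chi\beta)$. The bound in the lemma is at most $c\gamma\tau$. Dividing by $\tau$ and letting $\tau\to\infty$ gives

$$\big|\beta^T[(I-UU^\sim)Z](i\omega)\,\alpha\big|\le c\gamma .$$

The choice $t_0=\infty$, $w=(I-V^\sim V)(\chi\alpha)$, $\zeta=\bar\chi\beta$ gives $\|Z(I-V^\sim V)\|_\infty\le c\gamma$ in the same way.

For the last term, (8) and (9) show that

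$$H(s):=\Theta(-s)=B_2^T\big[(s-A_c^T)^{-1}XB_1B_1^T+XY\big](s-A_o^T)^{-1}C_2^T .$$

This function is stable and strictly proper, with a denominator of degree $2n$. Let $h$ be its impulse response. For $\operatorname{Re}s>0$, apply Lemma 3.1 with

$$t_0=0,\qquad w=V^\sim\big(e^{-st}1_{t>0}\,\alpha\big),\qquad \zeta=U\big(e^{st}1_{t<0}\,\beta\big).$$

Both signals have $L^\infty$ norm at most $c$ and $L^1$ norm at most $c/\operatorname{Re}s$. Moreover,

$$\int\zeta\cdot Zw\,dt=\int_{-\infty}^0\int_0^\infty e^{-s(t'-t)}\beta^Th(t'-t)\alpha\,dt'\,dt=-\beta^TH'(s)\alpha .$$

Thus $|H'(s)|\le c\gamma/\operatorname{Re}s$, and Lemma 2.3 gives $\|\Theta\|_\infty\le c\gamma$. Now (10) yields $\|Z\|_\infty\le c\gamma$. $\square$

Suppose, for instance, that all four costs are $p$th powers of norms with one exponent $p\in[1,\infty)$, or that all are indicators of unit balls. Then Lemma 2.3 and Young's convolution inequality show that the LQG controller itself has gain at most $c\gamma_*$. For other costs, linear controllers need not have any finite gain; see Subsection 4.2.

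### 3.2 One controller for all levels

**Theorem 3.3 (optimal gain – characterization)** *Suppose that $q,r,f,g$ satisfy (4) and that $q,r$ satisfy (5). Then*

$$c^{-1}\Gamma\le\gamma_*\le c\,b\,(a')^2\,\Gamma .$$

*In particular, a finite gain is achievable if and only if the test of Theorem 2.2 is passed at all levels with one value of $\gamma$.*

**Proof.** Only the upper bound remains. Let $\Gamma<\Gamma'<\infty$, and abbreviate $|z|_j=|z|_{L,2^j}$ and $|w|_j=|w|_{S,2^j}$.

*Step 1: the linear ingredients.* For $j\in\mathbb Z$, Theorem 2.2 provides a strictly proper controller of order $n$ whose closed loop $Z_j$ has norm less than $\Gamma'$ at level $2^j$. Let $U_j$ and $X_j$ be the objects of Subsection 3.1 at that level.

The difference of the closed loops $j$ and $j+1$ is an undisturbed response, with some state $x$ and control $u$. In coordinates normalized at level $2^j$, define $D_jw=u+B_2^TX_jx$. Then

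$$Z_j-Z_{j+1}=U_jD_j . \tag{11}$$

The signal $D_jw$ is determined by the difference of the two controls, so it is a causal function of $\eta_0$. The transfer function $D_j$ is stable and strictly proper, with a denominator of degree $4n$. Since $U_j^\sim U_j=I$ and the norms at consecutive levels are comparable, $\|D_j\|_\infty\le c\Gamma'$.

By Lemma 2.3 and (7), the kernels of all $Z_j$ and $D_j$ have $L^1$ norm at most some $M=c\Gamma'$. Here $w$ and $z$ carry the norms $|\cdot|_j$, and $D_jw$ carries the Euclidean norm.

*Step 2: the controller.* Let $\operatorname{sat}$ be the projection onto the Euclidean ball of radius $M$, and let $\operatorname{dz}=\operatorname{id}-\operatorname{sat}$. Define

$$z=Z_lw+\sum_{j<l}U_j\operatorname{sat}(D_jw)-\sum_{j\ge l}U_j\operatorname{dz}(D_jw). \tag{12}$$

By (11), the right-hand side does not depend on $l\in\mathbb Z$.

To check convergence, fix $T$ and put $m_j=\int_0^T(|w|_j-1)_+dt$. Lemma 2.1 gives

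$$\sum_j2^jm_j\le2a'\int_0^TS(w)\,dt. \tag{13}$$

From $|w|_j\le1+(|w|_j-1)_+$ and the kernel bounds we obtain

$$\int_0^T\big(|Z_jw|_j-M\big)_+dt\le Mm_j, \tag{14}$$

$$|U_j\operatorname{sat}(D_jw)|_j\le cM,\qquad \int_0^T|U_j\operatorname{dz}(D_jw)|_j\,dt\le cMm_j. \tag{15}$$

By (6), we have $|z|_l\le2^{-(l-j)/b}|z|_j$ for $j<l$, and $|z|_l\le2^{(j-l)/a}|z|_j$ for $j\ge l$. Hence the first series in (12) converges uniformly. By (13), the second converges in $L^1[0,T]$.

Every term of the two series is an undisturbed response. Therefore $z$ is the response of (1) to $w$ and to the control component of (12). That component is a causal function of $\eta_0$, and so it defines a controller.

*Step 3: the gain.* We estimate $|z|_l$ using (12) with the same index $l$. For a suitable $M'=cbM$, inequalities (14) and (15) give

$$\int_0^T\big(|z/M'|_l-1\big)_+dt\le\sum_{j\ge l}2^{(j-l)/a}m_j\qquad\text{for every } l .$$

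Multiply by $2^l$ and sum over $l$. By Lemma 2.1 and (13),

$$\frac12\int_0^TL\Big(\frac z{2M'}\Big)dt\le\sum_j2^jm_j\sum_{l\le j}2^{-(j-l)/a'}\le4(a')^2\int_0^TS(w)\,dt .$$

By convexity of $L$, the controller has gain $16(a')^2M'$. Let $\Gamma'\downarrow\Gamma$. $\square$

Note that $f$ and $g$ may take infinite values in Theorem 3.3. Disturbances bounded in amplitude can therefore be combined with disturbances bounded in energy.

### 3.3 The dual problem

The dual dynamics in Ref. [14] are governed by $-A^T$. To compare causal problems, we reverse time. The *dual problem* is (2) for the system

$$\dot p=A^Tp+C_1^T\tilde d+C_2^T\tilde u,\quad p(0)=0,\qquad \tilde y=B_1^Tp,\qquad \tilde\eta=B_2^Tp+\tilde e,$$

with the costs

$$\widetilde L(\tilde y,\tilde u)=f^*(\tilde y)+g^*(\tilde u),\qquad \widetilde S(\tilde d,\tilde e)=q^*(\tilde d)+r^*(\tilde e).$$

Here $\varphi^*$ is the convex conjugate of $\varphi$. Actuators and sensors have exchanged roles. The dual problem satisfies the Standing Assumptions, and its dual is the original problem. Denote its optimal gain by $\tilde\gamma_*$.

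**Theorem 3.4 (duality of optimal gains)** *Suppose that $q,r,f,g$ satisfy (4) and (5). Then*

$$\gamma_*\le c\,b\,(a')^2\,\tilde\gamma_*,\qquad\quad \tilde\gamma_*\le c\,b^2a'\,\gamma_* .$$

**Proof.** Let $\varphi$ be one of the four costs, and let $P$ be the polar of $\{\varphi\le\lambda\}$. By (3) and Fenchel's inequality,

$$\lambda P\subset\{\varphi^*\le\lambda\}\subset2\lambda P .$$

By John's theorem, the weights of the dual problem at level $\lambda$ are therefore within a factor $c$ of $\lambda^{-2}$ times the inverses of the primal weights. The common factor $\lambda^{-2}$ does not affect an induced norm.

With the inverse weights, the normalized dual system is the transpose of the normalized primal one. Transposing a linear controller preserves internal stability and the closed-loop norm. Thus the dual supremum $\widetilde\Gamma$ satisfies $c^{-1}\Gamma\le\widetilde\Gamma\le c\Gamma$.

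Substituting $\theta\xi$ for $\xi$ in the definition of $\varphi^*$ shows that (4) and (5) imply

$$\varphi^*(\theta^{a-1}\zeta)\ge\theta^a\varphi^*(\zeta),\qquad \varphi^*(\theta^{b-1}\zeta)\le\theta^b\varphi^*(\zeta).$$

So $\varphi^*$ satisfies (4) with exponent $b/(b-1)$ and (5) with exponent $a'$. Apply Theorem 3.3 to both problems. $\square$

## 4 Problems with constraints

In Refs. [5, 14], actuator saturation is modeled by a control cost with bounded effective domain. Such a cost violates (5). Disturbance bounds for saturated systems, with particular costs and disturbance structures, can be found in Refs. [12, 15, 17].

We show that the condition $\Gamma<\infty$ remains necessary and sufficient for a class of saturated problems. As in the anti-windup scheme of Ref. [18], we first design an unconstrained controller and then imitate its effect with a bounded control. In this section, constants denoted by $C$ may depend on the matrices and the costs, but not on the signals or on $T$.

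### 4.1 Bounded controls

We begin with a chain of integrators. Signals are complex and vanish for $t<0$, and $J$ denotes integration from $0$. The rule that selects a smoothing scale in the proof is borrowed from adaptive estimation; see Ref. [11].

**Lemma 4.1 (imitation by a bounded control)** *Let $\nu\ge1$ and $\kappa>0$. Let $\psi:[0,\infty)\to[0,\infty)$ be convex and increasing, with $\psi(0)=0$ and $\psi(2t)\le C\psi(t)$. There exist $\Lambda\ge2$ and a causal map $v^0\mapsto v$ on locally integrable scalar signals, with $|v|\le C$, that have the following property. Put $\rho_j=\Lambda^{\nu j}$. If $J^\nu v^0=J^\nu\alpha_j+e_j$ for all $j\ge0$, and*

$$\epsilon_j=\big(|\alpha_j|+|e_j|/\rho_j-\kappa\big)_+ ,$$

*then for every $T$,*

$$\int_0^T\psi(|v-v^0|)+\psi(|J^\nu(v-v^0)|)\,dt\le C\int_0^T\psi\big((|v^0|-1)_+\big)dt+C\sum_{j\ge0}\psi(\rho_j)\int_0^T\epsilon_j\,dt .$$

**Proof.** *Step 1: smoothing.* Put $\tau_j=\Lambda^j$ and

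$$[h]_j(t)=\max_{0\le i<\nu}\tau_j^{\,i-\nu}|h^{(i)}(t)|,$$

so that $[h]_{j+1}\le[h]_j/\Lambda$. Let $p$ be a polynomial of degree less than $2\nu$ with $[p]_j(t_0+\tau_j)=0$. By scaling and equivalence of norms,

$$[p]_j+|p^{(\nu)}|\le\kappa_0\,[p]_j(t_0)\quad\text{on }[t_0,t_0+\tau_j], \tag{16}$$

where $\kappa_0$ depends only on $\nu$. Fix $\Lambda=2\kappa_0+3$.

Choose a smooth $k$ supported in $[0,1]$, with integral $1$ and with vanishing moments of orders $1,\dots,\nu-1$. Define

$$k_j(t)=\tau_j^{-1}k(t/\tau_j),\qquad \xi_j=k_j*J^\nu v^0,\qquad \mu_j=|\xi_j^{(\nu)}|+[\xi_j-\xi_{j+1}]_j .$$

Let $\delta_0$ be the unit mass at $0$. The moment conditions imply that $J^i(k_j-\delta_0)$ is supported in $[0,\tau_j]$ for $1\le i\le\nu$. Insert $J^\nu v^0=J^\nu\alpha_j+e_j$, and move all derivatives and integrations onto the kernels. Scaling then gives a constant $\kappa_1$ such that

$$\mu_j(t)\le\frac{\kappa_1}{\tau_{j+1}}\int_{t-\tau_{j+1}}^t\big(|\alpha_j|+|e_j|/\rho_j\big),\qquad \frac{|\xi_j-\xi_0|}{\rho_j}\le h_j*\big(|\alpha_j|+|e_j|/\rho_j\big). \tag{17}$$

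Here $h_j=|J^\nu(k_j-k_0)|/\rho_j+|k_j-k_0|$ has integral at most $\kappa_1$. Each $\mu_j$ is continuous. The choice $\alpha_j=v^0$, $e_j=0$ in (17) shows that $\mu_j\to0$ locally uniformly as $j\to\infty$.

Put $\bar\mu=\kappa_1(\kappa+1)$. Let $\Omega_j$ be the set of $t\in[0,T]$ such that $\mu_j\ge\bar\mu$ somewhere on $[t-2\tau_{j+1},t]$, or $|\xi_j-\xi_0|(t)>\bar\mu\rho_j$. In the first case, the average of $\epsilon_j$ over $[t-3\tau_{j+1},t]$ is at least $1/3$. In the second case, $h_j*\epsilon_j(t)\ge\kappa_1$. By Chebyshev's inequality,

$$|\Omega_j|\le4\int_0^T\epsilon_j\,dt. \tag{18}$$

*Step 2: construction.* Let $\ell(t)$ be the least $j\ge0$ such that $\mu_l(t)<\bar\mu$ for all $l\ge j$. We build a function $\xi$ in phases. The first phase starts at time $0$, with index $0$ and zero initial data.

In a phase that starts at $t_0$ with index $j\ge\ell(t_0)$, set $\xi=\xi_j+p$. Here $p$ is the polynomial of degree less than $2\nu$ that keeps $\xi,\dots,\xi^{(\nu-1)}$ continuous at $t_0$ and satisfies $[p]_j(t_0+\tau_j)=0$. The phase ends at the first time $t_1$ at which either $\ell(t_1)>j$ or $t_1=t_0+\tau_j$. In the former case we call it *interrupted*. The next index is $\max\{j-1,\ell(t_1)\}$.

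Since $\sup_{l\ge j}\mu_l$ is continuous, each phase has positive length, and $\mu_l\le\bar\mu$ on $[t_0,t_1]$ for all $l\ge j$. On a bounded time interval the indices are bounded. Interrupted phases raise the index, and the others last at least one time unit. Hence the phases do not accumulate. The construction is causal.

We claim that $[p]_j(t_0)\le\bar\mu$ in every phase. After an uninterrupted phase, the new value is either $0$ or at most $\mu_{j-1}(t_1)<\bar\mu$. After an interrupted phase, the new index $j'$ exceeds $j$. By (16), the new value is then at most

$$[p]_{j'}(t_1)+\sum_{l=j}^{j'-1}[\xi_l-\xi_{l+1}]_{j'}(t_1)\le\Big(\frac{\kappa_0}{\Lambda}+\frac1{\Lambda-1}\Big)\bar\mu\le\bar\mu .$$

The claim follows by induction, and it gives $|\xi^{(\nu)}|\le(1+\kappa_0)\bar\mu$.

Write $v^0=v^1+v^2$, where $v^1$ is the projection of $v^0$ onto the unit disk. Define

$$v=\xi^{(\nu)}+v^1-k*v^1 .$$

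Then $|v|\le C$, and

$$v-v^0=(\xi-\xi_0)^{(\nu)}+(k-\delta_0)*v^2,\qquad J^\nu(v-v^0)=\xi-\xi_0+J^\nu(k-\delta_0)*v^2. \tag{19}$$

*Step 3: the estimate.* Call a time *quiet* if the index is $0$ and $p=0$, so that $\xi=\xi_0$. Let $t\le T$ be a time that is not quiet, and let $j$ be the index at $t$.

Consider the last phase, starting at some $t'\le t$, whose index $j'$ satisfies $j'=\ell(t')\ge1$. Such a phase exists because $t$ is not quiet, and $\mu_{j'-1}(t')\ge\bar\mu$. From $t'$ until $t$, each completed phase lowers the index by one until it reaches $0$. A completed phase of index $0$ is followed by quiet times. Hence $j\le j'$ and $t-t'\le2\tau_{j'}$, so that $t\in\Omega_{j'-1}$.

Let $l$ be the least index with $l\ge j$ and $|\xi_l-\xi_0|(t)\le\bar\mu\rho_l$. It exists because $\xi_l(t)$ is bounded in $l$. By Step 2, $|\xi-\xi_l|(t)\le C\rho_l$, and so $|\xi-\xi_0|(t)\le C\rho_l$. If $l>j$, then $t\in\Omega_{l-1}$. In either case, there is an $i$ with

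$$t\in\Omega_i,\qquad |\xi-\xi_0|(t)\le C\rho_i .$$

We also have $|(\xi-\xi_0)^{(\nu)}|\le C+|k*v^2|$ at all times. The lemma now follows from (18) and (19), by the doubling property of $\psi$ and by Jensen's inequality for the convolutions with $v^2$. $\square$

Let $\mathcal R$ be the ring of stable proper rational functions with complex coefficients. It is a principal ideal domain, so square matrices over it have a Smith form. Elements with no common zero in the closed right half-plane, infinity included, generate $\mathcal R$. See Ref. [19]. A *stable filter* is a matrix over $\mathcal R$.

**Theorem 4.2 (finite gain – bounded controls)** *Suppose that:*

- *$A$ has no eigenvalue with positive real part;*
- *$q(y)=\varphi(|y|)$, and $q$ satisfies (4) and (5);*
- *$r$ has bounded effective domain and agrees near $0$ with a cost $r_0$ that satisfies (4) and (5);*
- *$f$ and $g$ satisfy (4).*

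*Then $\gamma_*<\infty$ if and only if $\Gamma<\infty$.*

**Proof.** Necessity is Theorem 3.2. Assume that $\Gamma<\infty$, and write $I=\int_0^TS(w)\,dt$.

*Step 1: an unconstrained controller.* The cost $r_1=r_0+|\cdot|^b$ satisfies (4) and (5), and $r_1\le Cr$ near $0$. Since the domain of $r$ is bounded, $r_1(u/C)\le r(u)$ for all $u$ and some $C$. Thus $\Gamma$ stays finite when $r$ is replaced by $r_1$. Theorem 3.3 provides a controller whose response $z^0=(y^0,u^0)$ satisfies

$$\int_0^T\varphi(|y^0|)+r_0(u^0)+|u^0|^b\,dt\le CI. \tag{20}$$

For $\rho\ge1$, put

$$m(\rho)=\int_0^T\big(|w|_{S,\varphi(\rho)}-1\big)_++\big(|z^0|/\rho-1\big)_+\,dt .$$

Note that $\varphi(|z^0|)\le C(\varphi(|y^0|)+|u^0|^b)$ whenever $|z^0|>1$. By Lemma 2.1 and (20), every sequence with $\rho_0=1$ and $\rho_{j+1}\ge2\rho_j$ satisfies

$$\sum_j\varphi(\rho_j)\,m(\rho_j)\le CI. \tag{21}$$

Call a family of signals $h_\rho$ *moderate* if $\int_0^T(|h_\rho|-C)_+dt\le Cm(\rho)$, with $C$ independent of $\rho$. Sums and stable filters preserve this property.

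Let $z^\rho=(y^\rho,u^\rho)$ be the response of a controller from Theorem 2.2 for the original costs, at level $\varphi(\rho)$ and with norm less than $\Gamma+1$. The argument for (14), together with the boundedness of the domain of $r$, shows that $u^\rho$ and $y^\rho/\rho$ are moderate. Hence so is $(z^0-z^\rho)/\rho$.

*Step 2: reduction to chains of integrators.* Choose $F$ with $A_F=A+B_2F$ Hurwitz. The undisturbed responses are $u=M_uh$, $y=M_yh$, where

$$h=u-Fx,\qquad M_u=I+F(s-A_F)^{-1}B_2,\qquad M_y=C_1(s-A_F)^{-1}B_2 .$$

By detectability, $h$ is obtained from $(y,u)$ by a stable filter. Therefore $u^0-u^\rho=M_uh_\rho$, with $h_\rho/\rho$ moderate.

We have $\det M_u=\det(s-A)/\det(s-A_F)$. By the assumption on $A$, the Smith form can be written as

$$M_u=M_1\operatorname{diag}(\Delta_i)M_2 .$$

Here $M_1,M_2$ are invertible over $\mathcal R$. Each $\Delta_i$ is a product, possibly empty, of powers $\pi_\omega^{\nu}$ with distinct real $\omega$, where $\pi_\omega=(s-i\omega)/(s-i\omega+1)$.

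Fix one diagonal entry $\Delta$, and let $v^0$ be the corresponding component of $M_1^{-1}u^0$. Put $\psi(t)=t+\varphi(t)$, and call a signal $h$ *cheap* if $\int_0^T\psi(|h|)\,dt\le CI$. By Jensen's inequality and doubling, sums and stable filters preserve cheapness. By (20), $\int_0^T|v^0|^b\,dt\le CI$, so $(|v^0|-1)_+$ is cheap.

We construct, causally from $v^0$, a signal $v$ such that $|v|\le C$ and $\Delta^{-1}(v-v^0)$ is cheap. All inverses in this construction are causal inverses. If $\Delta=1$, let $v$ be the projection of $v^0$ onto the unit disk.

Otherwise, consider one of the powers $\pi_\omega^\nu$ in $\Delta$. The identity $u^0=u^\rho+M_uh_\rho$ gives

$$(s-i\omega)^{-\nu}v^0=(s-i\omega)^{-\nu}\alpha_\rho+e_\rho ,$$

where $\alpha_\rho$ and $e_\rho$ are obtained from $u^\rho$ and $h_\rho$ by fixed stable filters. So $\alpha_\rho$ and $e_\rho/\rho$ are moderate.

Apply Lemma 4.1 to $e^{-i\omega t}v^0$, with a large enough $\kappa$, and multiply the result by $e^{i\omega t}$. This gives a signal $v_\omega$ with $|v_\omega|\le C$. By (21), and since $\psi\le C\varphi$ on $[1,\infty)$, both $v_\omega-v^0$ and $(s-i\omega)^{-\nu}(v_\omega-v^0)$ are cheap. Because $\pi_\omega^\nu$ and $(s-i\omega+1)^{-\nu}$ generate $\mathcal R$, the signal $\pi_\omega^{-\nu}(v_\omega-v^0)$ is cheap too.

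Choose $\chi_\omega\in\mathcal R$ with $\sum_\omega\chi_\omega\Delta\pi_\omega^{-\nu}=1$, where $\nu$ depends on $\omega$. Then

$$v=\sum_\omega\chi_\omega\Delta\pi_\omega^{-\nu}\,v_\omega$$

has the required properties.

*Step 3: conclusion.* Collect the signals $v$ for all diagonal entries into a vector, apply $M_1$, and let $u$ be the real part. This control is a causal function of $\eta_0$, and $|u|\le C$. Also $u-u^0=M_uh$ for a cheap $h$. Hence $u-u^0$ and $y-y^0=M_yh$ are cheap.

Since $u$ is bounded, $r_0(u)\le C(r_0(u^0)+|u-u^0|)$. Together with (20), this yields

$$\int_0^Tq(y)+r_0(u)\,dt\le CI .$$

For large $\gamma$, the values of $u/\gamma$ lie where $r=r_0$, and (2) follows by convexity. $\square$

### 4.2 Examples and output constraints

Consider the scalar $n$-fold integrator

$$y^{(n)}=u+d,\qquad \eta=y+e,\qquad f=r,\qquad g=q. \tag{22}$$

After normalization, the quadratic problems at different levels differ only by a change of time scale. Hence $\Gamma<\infty$ for every choice of $q$ and $r$.

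If $q(y)=y^2$, and $r(u)=u^2$ with the constraint $|u|\le1$, Theorem 4.2 gives a finite gain with bounded controls and unbounded sensor noise.

If $q(y)=y^4$ and $r(u)=u^2$, Theorem 3.3 gives a finite gain, but no linear controller has one. Indeed, taking $d=0$ and scaling $e$ to zero in (2) forces a linear $K$ to vanish, and $K=0$ has infinite gain.

The last result shows that the doubling condition on $q$ cannot be omitted from Theorems 3.3 and 3.4.

**Proposition 4.3 (failure without doubling)** *Consider (22) with $n=1$, $r(u)=u^2$, and $q(y)>0$ for $y\ne0$. If $\gamma_*<\infty$, then $q(2y)\le Cq(y)$ for all $y$. If $q(y)=y^2$ for $|y|\le1$ and $q(y)=\infty$ otherwise, then $\gamma_*=\infty$, although $\Gamma$ and $\tilde\gamma_*$ are finite.*

**Proof.** Suppose that a controller has gain $\gamma\ge1$. Fix an integer $k\ge5\gamma+1$ and a number $\delta>0$ with $q(\delta)<\infty$. Let $I_1,\dots,I_k$ be consecutive intervals, starting at $0$, of lengths

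$$\tau_i=k^{-2(i-1)}\,\delta/\sqrt{q(\delta)} .$$

Let $\eta_0=i\delta$ on $I_i$, and let $u=K(\eta_0)$.

For each $l\le k$, this measurement is produced on $I_1\cup\dots\cup I_l$ by the disturbance

$$d=\delta/\tau_i\ \text{ on } I_i\ \ (i<l),\qquad d=0\ \text{ on } I_l,\qquad e=\eta_0-Jd\in[0,\delta].$$

Its cost is at most $\delta^2/\tau_1$ for $l=1$, and at most $4\delta^2/\tau_{l-1}$ for $l\ge2$. By causality, (2) and the Cauchy-Schwarz inequality,

$$\int_{I_1}|u|\le\gamma\delta,\qquad \int_{I_l}|u|\le2\gamma\delta/k\quad(l\ge2).$$

So $|Ju|\le3\gamma\delta$ throughout.

For the disturbance with $l=k$, it follows that $y\ge(k-1-3\gamma)\delta\ge2\gamma\delta$ on $I_k$. Then (2) gives $\tau_kq(2\delta)\le4\delta^2/\tau_{k-1}$, that is,

$$q(2\delta)\le4k^{4k-6}q(\delta).$$

This proves the first claim, and shows that $\gamma_*=\infty$ for the constrained cost.

For that cost, the dual system is again $\dot y=u+d$, $\eta=y+e$. The signals $y$ and $e$ now have quadratic costs. The signals $u$ and $d$ have the cost $q^*$, which is comparable to $\min\{t^2,|t|\}$. Take

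$$u=-\eta(1+|\eta|),\qquad W(y)=\sqrt{1+y^2}-1 .$$

The closed loop is well posed, because its right-hand side decreases in $y$.

Considering the cases $|e|\le|y|/2$ and $|e|>|y|/2$ gives $W'(y)u\le-y^2/4+16e^2$. Also $W'(y)d\le y^2/8+2\min\{d^2,|d|\}$. Integration yields

$$\int_0^Ty^2\,dt\le C\int_0^Te^2+q^*(d)\,dt .$$

Since $q^*(u)\le C(y^2+e^2)$, the dual gain is finite. $\square$
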